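# Capacitated Sum-of-Radii Clustering: A PTAS for Planar and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In uniform capacitated sum of radii clustering, we choose at most $k$ distinct input points as centers and assign every point to a center, with at most $U$ points per center. The goal is to minimize the sum of the radii of the resulting balls. The published constant-factor approximations take time exponential in $k$, and in general metrics any ratio below 2 is NP-hard to achieve.

We give a randomized polynomial-time approximation scheme for shortest-path metrics of edge-weighted graphs that exclude a fixed minor, and in particular for planar metrics. Both $k$ and $U$ are part of the input, and neither bound is violated. The exponent of the running time depends on the accuracy and on the excluded minor. The scheme also applies when all cluster sizes must belong to one prescribed set, which covers uniform lower bounds and equal-size clustering.

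**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Sum-of-radii Clustering, Hard Capacities, Minor-Free Graphs, Approximation Schemes

## 1 Introduction

A center-based clustering of a point set $P$ chooses at most $k$ centers and assigns each point to one of them. The radius of a cluster is the largest distance from its center to a point assigned to it. The $k$-center objective is the largest radius. The sum of radii objective, which we study here, adds up all the radii.

Without further constraints, this objective is now well understood. Charikar and Panigrahy [6] gave the first constant approximation. Gibson et al. [15] gave a quasi-polynomial-time approximation scheme (QPTAS), and showed that the problem is NP-hard even in planar metrics. Recently, Grandoni, Gupta and Yadav [16] obtained a polynomial-time approximation scheme (PTAS) for all metrics.

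### 1.1 Capacitated Clustering

When a center can serve only $U$ points, covering $P$ by balls is no longer enough. Moving one point may force reassignments along a long chain of full clusters. If $kU=|P|$, not a single unit of capacity may be lost.

Inamdar and Varadarajan [17] introduced this problem and gave a 28-approximation in $2^{O(k^2)}n^{O(1)}$ time. They left open whether a constant approximation is possible in polynomial time.

#### Related Work

The ratio achievable in fixed-parameter tractable (FPT) time was improved in [3, 18, 14, 10], and these works also treat non-uniform capacities. Feng et al. [12] gave an FPT 2-approximation for uniform capacities, and showed that any smaller ratio is NP-hard and W[1]-hard. Approximation schemes are known in Euclidean spaces of fixed dimension [3] and in doubling metrics [12], again with running time exponential in $k$. We know of no published polynomial-time constant approximation that respects both $k$ and $U$, even for planar metrics.

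For capacitated $k$-median, Cohen-Addad [7] gave a PTAS in the Euclidean plane and a QPTAS in doubling metrics. Cohen-Addad et al. [9] obtained a QPTAS in minor-free metrics by embedding them into graphs of polylogarithmic treewidth. Two difficulties arise in using such an embedding here. First, a dynamic program stores a load for every vertex of a separator, so polynomial time calls for separators of constant size. Second, a radius is a maximum over many distances, and a bound on the expected distortion of each distance does not control this maximum.

### 1.2 Our Results and Techniques

For every fixed $h$ and $\epsilon>0$, we give a randomized polynomial-time $(1+\epsilon)$-approximation for uniform capacitated sum of radii in the metrics of $K_h$-minor-free graphs (Theorem 14). This answers the question of [17] for these metrics, with a ratio that is unattainable in general metrics even in FPT time, unless $\mathrm{FPT}=\mathrm{W}[1]$. We do not settle the question for general metrics. Our proof uses the assumptions that capacities are uniform and that every input point may serve as a center.

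We show that some near-optimal solution can be assembled by a dynamic program that stores only a constant number of loads at a time. The argument has three parts.

**Large balls.** Arbitrarily many large balls may overlap, so they cannot be tracked individually. We combine shortcut partitions [5] with Dvořák's Baker game [11] to build a random tree of portals of constant depth. With probability close to one, the tree approximately preserves all relevant distances from a given center simultaneously. Loads can then be aggregated at the portals. Related embeddings with pairwise additive guarantees appear in [8].

**Small balls in dense places.** A random hierarchical partition cuts small clusters at logarithmically many levels, and repairing each level separately loses a logarithmic factor. Instead, we group the optimal clusters bottom-up wherever their total radius is large compared with their spread. Within a group, we repack the cut clusters so that at most two cross any cell. The group then behaves like a single object of half the weight, and the repair costs form a geometric series.

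**Small balls in sparse places.** The remaining cut clusters are tracked exactly. Their number near any point is constant in expectation, but we need a bound everywhere. We therefore let the algorithm choose among several random partitions of each cell, and also redraw isolated pieces of a partition. The sets that can arise still have descriptions of logarithmic length.

The repacking is in the spirit of Arora's patching [1]. The distinction between sparse and dense places, and the idea of letting a dynamic program choose among random radii, come from Bartal, Gottlieb and Krauthgamer [4]. We also apply shifting [2] to the distance scales, as is done in [16].

## 2 Decomposing Minor-Free Metrics

Let $G=(V,E)$ be a connected $K_h$-minor-free graph with positive edge lengths, and let $d$ be its shortest-path metric. All diameters and all balls $B(v,r)$ refer to $d$. We use three known results. In each, the running time is polynomial for fixed $h$.

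The first is the standard covering form of the decomposition of Klein, Plotkin and Rao.

▶ **Lemma 1** ([19]; see [13])**.** *There are constants $m$ and $\kappa$, depending only on $h$, with the following property. For every $\delta>0$, one can compute $m$ partitions of $V$ into sets of diameter at most $\delta$, such that every ball of radius $\delta/\kappa$ lies inside a set of one of the partitions.*

We may take $m$ and $\kappa$ to be powers of two, both at least 2.

▶ **Lemma 2** (Shortcut partitions [5])**.** *There is a constant $c_h$ with the following property. For every $\delta>0$, one can partition $V$ into connected sets of diameter at most $\delta$, such that the graph $\widehat G$ obtained by contracting these sets satisfies the following. For all $v,x\in V$, the sets containing $v$ and $x$ are joined in $\widehat G$ by a path of at most $c_h\lceil d(v,x)/\delta\rceil$ edges, and every set on this path meets a shortest $v$–$x$ path of $G$.*

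A *layering* of a graph assigns integers to its vertices so that adjacent vertices differ by at most one. The *Baker game* is played on a graph, with a sequence $\omega_1,\omega_2,\ldots$ of positive integers. In round $i$, the first player either deletes a vertex or names a layering. In the latter case, the second player picks $\omega_i$ consecutive layers, and the game continues on the subgraph they induce. The game ends when the graph is empty.

▶ **Lemma 3** (Dvořák [11])**.** *For fixed $h$ and a fixed computable sequence $(\omega_i)$, the first player has a polynomial-time strategy that ends the game on every $K_h$-minor-free graph within a constant number of rounds.*

#### Portal Trees

A *portal tree* is a rooted tree in which every node stores a vertex of $G$, called its *portal*, together with a map $\varphi$ from $V$ to the nodes. A node counts as its own ancestor. Given $\delta$ and $\Gamma$, we call a vertex $v$ *safe* if, for all $x,y\in B(v,\Gamma\delta)$, the nodes $\varphi(x)$ and $\varphi(y)$ have a common ancestor whose portal $z$ satisfies

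$$d(x,z)+d(z,y)\le d(x,y)+2d(v,x)+4\delta. \tag{1}$$

▶ **Lemma 4.** *Fix $h$, an integer $\Gamma\ge1$, and $\zeta>0$. There is a constant $t$ such that, for every $\delta>0$, one can sample in polynomial time a portal tree with at most $|V|+1$ nodes and at most $t$ nodes on each path from the root, in which each vertex is safe with probability at least $1-\zeta$.*

**Proof.** Compute $\widehat G$ by Lemma 2, and let $\omega_i=\lceil 2^{i+1}c_h\Gamma/\zeta\rceil$. Create a root $u_0$ with an arbitrary portal, and call Build$(\widehat G,1,u_0)$.

> **Algorithm 1** Build$(F,i,u)$
>
> 1. If $F$ is empty, return.
> 2. If the strategy of Lemma 3 deletes a vertex $K$ of $F$, create a child $u'$ of $u$ whose portal lies in $K$. Set $\varphi(x)=u'$ for all $x\in K$, and call Build$(F-K,i+1,u')$.
> 3. Otherwise the strategy names a layering. Divide the integers into intervals of length $\omega_i$, with a uniformly random shift. For each nonempty subgraph $F'$ induced by an interval, call Build$(F',i+1,u)$.

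Every branch of the recursion is a play of the game, so the depth is bounded by a constant.

Fix $v$. For each $x\in B(v,\Gamma\delta)$, let $\pi_x$ be the path of Lemma 2 from the set of $v$ to the set of $x$. Follow the branch containing the set of $v$, and call $\pi_x$ *intact* until one of its vertices is deleted on this branch.

Suppose all intact paths lie in the current graph. Under any layering, they lie within $c_h\Gamma$ layers of the set of $v$. They therefore fall in one interval, except with probability at most $2c_h\Gamma/\omega_i\le\zeta2^{-i}$. So with probability at least $1-\zeta$, all intact paths remain in the current graph throughout. Assume that this happens.

The set of $v$ is eventually deleted, so each $\pi_x$ has a first deleted vertex $K$. At that time both ends of $\pi_x$ are present. Hence the node $u_x$ created for $K$ is a common ancestor of $\varphi(v)$ and $\varphi(x)$. Since $K$ meets a shortest $v$–$x$ path, the portal $z_x$ of $u_x$ satisfies
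$$d(v,z_x)+d(z_x,x)\le d(v,x)+2\delta.$$

For $x,y\in B(v,\Gamma\delta)$, the higher of $u_x$ and $u_y$ is a common ancestor of $\varphi(x)$ and $\varphi(y)$. If it is $u_y$, then
$$d(x,z_y)+d(z_y,y)\le d(x,v)+d(v,y)+2\delta\le d(x,y)+2d(v,x)+2\delta.$$
If it is $u_x$, then $d(x,z_x)+d(z_x,y)\le d(x,y)+2d(x,z_x)$, and $d(x,z_x)\le d(v,x)+2\delta$. In both cases (1) holds. ◀

The rest of the paper uses the excluded minor only through Lemmas 1 and 4.

## 3 Uniform Capacitated Sum of Radii

#### Problem Definition

The input consists of $G$, a set $P$ of $n$ points located at vertices of $G$, an integer $k$, and a set $\mathcal S\subseteq\{1,\ldots,n\}$ of admissible sizes. Several points may share a vertex. Capacity $U$ corresponds to $\mathcal S=\{1,\ldots,U\}$.

A *cluster* $C$ has a center in $P$ and a set of *members* whose size is in $\mathcal S$. The center need not be a member. The radius $\operatorname{rad}(C)$ is the largest distance from the center to a member. A *solution* consists of at most $k$ clusters with distinct centers whose member sets partition $P$. Its cost is the sum of the radii. We assume that a solution exists, and write $\mathrm{OPT}$ for the minimum cost.

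#### Notation

Let $\epsilon\le1/2$ be a power of two. We use the constants
$$\beta=32m^2\kappa,\quad \Theta=\frac\beta\epsilon,\quad L=\Theta^2,\quad \Gamma=2^L,\quad \zeta=\frac{\epsilon}{\beta\Gamma},\quad T=\frac{256m\kappa}{\zeta}.$$
Let $t$ be given by Lemma 4. Choose a positive integer $g$ large enough that $\Lambda=3T(g+2)$ satisfies $\Gamma^g\ge32m\kappa\Lambda$. Finally, let
$$W=t(5\Gamma+1)+1+2\Lambda+m(2t+1)T.$$
All of these depend only on $h$ and $\epsilon$.

#### Preprocessing

Assume that $P$ has positive diameter, and scale distances so that this diameter is $\Delta=\Gamma n^3/\epsilon$. We first allow an additive error of $O(\Gamma n)$, which we remove in Theorem 14.

Choose an *offset* $o$ uniformly from $\{0,\ldots,L-1\}$. For $j\ge0$, let $\delta_j=2^o\Gamma^j$ and $\sigma_j=\delta_j/\kappa$. Let $H$ be the least index with $\delta_H\ge\Theta\Delta$, so that $H=O(\log n)$. For each *level* $j<H$, we prepare the following objects. All random choices are independent.

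**Tiles.** Apply Lemma 1 with $\delta_j$. The sets of the $a$-th partition are the *tiles* of *color* $a$. Each tile $Q$ has a fixed representative $v_Q\in Q$ and a 1-Lipschitz function
$$f_Q(v)=\min\{\delta_j,\ d(v,V\setminus Q)\}.$$
The *core* of $Q$ is $\{v:f_Q(v)>\sigma_j/2\}$. Every vertex $v$ has a tile with $f_Q(v)>\sigma_j$.

**Tables.** A *table* gives each tile a *first* and a *second* radius, drawn independently and uniformly from $[\sigma_j/2,\sigma_j]$. Each level has a sequence of independent tables, indexed $1,2,\ldots$.

Given a table and a set of *switched* tiles, the switched tiles *use* their second radius and the others use their first. A point $p$ is *captured* by the tile $Q$ of least color for which $f_Q(p)$ exceeds the radius in use. Every point is captured by exactly one tile.

**The portal tree.** Sample a portal tree with parameters $\delta_j,\Gamma,\zeta$. Attach each tile $Q$ as a new leaf under $\varphi(v_Q)$, and order the children of every node. A *side* at an internal node $u$ is the set of tiles in the subtrees of some consecutive children of $u$. The *portals above* $u$ are the at most $t$ portals of its ancestors. If exactly one of two tiles belongs to a side at $u$, then every common ancestor of the two is an ancestor of $u$.

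A radius $\rho$ of a tile $Q$ *cuts* a set $A$ if $\min_A f_Q\le\rho<\max_A f_Q$.

▶ **Observation 5.** *Let $A$ have diameter at most $w\le\sigma_j/2$. At most $m$ cores of level $j$ meet $A$. A radius can cut $A$ only if the core of its tile meets $A$, and it does so with probability at most $2\kappa w/\delta_j$. If points of $A$ are captured by different tiles, then some radius in use cuts $A$.*

**Proof.** Distinct cores of the same color are more than $\sigma_j/2$ apart. The values of $f_Q$ on $A$ lie in an interval of length at most $w$, and a radius is uniform on an interval of length $\sigma_j/2$. For the last claim, take a tile of least color that captures a point of $A$. ◀

#### Algorithm

We run a dynamic program over a family $\mathcal F$ of subsets of $P$. Let $B=4H+16\lceil\ln(2n)\rceil$. A set of $\mathcal F$ is specified by:

1. a level $j<H$, and a table for each level $j,\ldots,H-1$, with indices summing to at most $B$;
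2. a side at level $j$, and at most $t$ switched tiles of that level;
3. if $j+1<H$, a tile $Q_{j+1}$ and at most one switched tile of level $j+1$;
4. for each $i$ with $j+1<i<H$, a tile $Q_i$ and a set of switched tiles of level $i$, all having cores that meet $Q_{j+1}$.

The set consists of the points captured by $Q_i$ at every level $i$ with $j<i<H$, and by a tile of the chosen side at level $j$. Empty sets are discarded.

A *label* is a pair $(z,r)$, where $z\in V$ and $r$ is an integer in $[0,5\delta_H]$. Write $\operatorname{far}(z,Z)=\max_{p\in Z}d(z,p)$.

A *state* is a tuple $(Z,q,a,b,\nu)$ with $Z\in\mathcal F$ and $q,a,b\in\{0,\ldots,n\}$. These three numbers count opened centers, points that have not yet requested service, and points reserved as future centers. The vector $\nu$ gives each label an integer in $[-n,n]$, which counts offers minus requests. At most $W$ entries of $\nu$ may be nonzero. States are derived by four rules.

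- **Start.** Derive $(Z,0,|Z|,b,\mathbf 0)$ at cost zero, for any $b\le|Z|$.
- **Request.** Choose a label $(z,r)$ with $\operatorname{far}(z,Z)\le r$. Decrease $a$ and $\nu(z,r)$ by one.
- **Open.** Decrease $b$ by one and increase $q$ by one. Add to $\nu$ a nonnegative integer vector whose entries sum to a number in $\mathcal S$. Pay the maximum of $\operatorname{far}(z,Z)+r$ over the labels $(z,r)$ in the support of that vector.
- **Merge.** Given states for disjoint sets $Z_1,Z_2$ with $Z_1\cup Z_2\in\mathcal F$, add their counters, vectors and costs to obtain a state for $Z_1\cup Z_2$.

> **Algorithm 2** MinorFreeSoR$(G,P,k,\mathcal S)$
>
> 1. Sample the offset, the portal trees, and the first $B$ tables of each level.
> 2. Enumerate $\mathcal F$, and compute a cheapest derivation of every state.
> 3. Return the solution given by the cheapest derivation of a state $(P,q,0,0,\mathbf 0)$ with $q\le k$. If there is none, fail.

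▶ **Lemma 6.** *Algorithm 2 runs in polynomial time. A derivation of $(P,q,0,0,\mathbf 0)$ with $q\le k$ yields a solution whose cost is at most that of the derivation.*

**Proof.** There are at most $2^B$ sequences of positive integers with sum at most $B$. By Observation 5, each level in part 4 of the specification has at most $m2^m$ choices. Therefore
$$|\mathcal F|\le H\,2^B(m2^m)^H(m|V|)^{O(t)},$$
which is polynomial. There are polynomially many labels and $W$ is constant, so there are polynomially many states. Each application of a rule is determined by the states it involves. We process states by increasing $|Z|$, and then by decreasing $a+b$.

Now execute a derivation on actual points. Start reserves any $b$ distinct points of $Z$. Request is made by any point of $Z$ that has not made one yet. Open uses up a reserved point of $Z$ as a center, which offers the places specified by the added vector. The centers are thus distinct.

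At the end, every point has made one request, and each label has as many offers as requests. Match them arbitrarily. If a center opened in $Z$ is matched to a point through $(z,r)$, their distance is at most $\operatorname{far}(z,Z)+r$. ◀

It remains to show that a cheap derivation exists. All constructions below are used only in the analysis.

#### Grouping the Optimal Clusters

Fix an optimal solution, and call its clusters *original*. We may assume that every cluster with one member is centered at that member. Indeed, suppose $\{p\}$ has center $c\ne p$. Move its center to $p$, and if $p$ was the center of another cluster, give that cluster the center $c$. The first radius falls by $d(c,p)$ and the second rises by at most $d(c,p)$. The number of self-centered singletons increases, so this process ends.

An *item* $I$ has a point set $V(I)$, a weight $w(I)\ge\operatorname{diam}V(I)$, and an *anchor* $v_I\in V(I)$. Every original cluster is an item. Its point set consists of its members and its center, its weight is $\max\{1,\operatorname{diam}V(I)\}$, and its anchor is its center. Initially these items are *free*.

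For $s=1,2,4,\ldots$, repeat the following step as long as possible.

> Find a vertex $x$ such that the free items of weight at most $s$ that meet $B(x,s)$ have total weight at least $8s$. Replace them by a new free item, called a *group*, which is their *parent*. Its point set is the union of theirs, its weight is $4s$, and its anchor is any of its points.

Let $\tau(I)$ be the value of $s$ at which $I$ receives a parent, or $\infty$ if it never does. This construction involves no randomness.

▶ **Observation 7.**

1. *The total weight of all items is at most $4\,\mathrm{OPT}+2n$.*
2. *For every vertex $x$ and every power of two $s\ge1$, the items that meet $B(x,s)$ and satisfy $w(I)\le s<\tau(I)$ have total weight less than $8s$.*

**Proof.** The original items weigh at most $2\,\mathrm{OPT}+n$, and a group weighs at most half as much as its children. This gives part 1. Part 2 is the stopping condition for $s$, since groups formed later weigh more than $s$. ◀

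The *base level* $\ell(I)$ is the largest $j$ with $\delta_j<\Theta w(I)$, or 0 if there is none. Thus
$$j>\ell(I)\quad\Longrightarrow\quad w(I)\le\delta_j/\Theta\le\sigma_j/2. \tag{2}$$
At a level $j>\ell(I)$, we call $I$

- *persistent* if $\tau(I)>16\delta_{j+1}$;
- *transient* if $16\delta_j<\tau(I)\le16\delta_{j+1}$;
- *critical* if $\tau(I)\le16\delta_j$ and its parent has base level at least $j$.

An item is transient at no more than one level. If $I$ is critical at level $j$, then $\tau(I)/16\le\delta_j<4\Theta\tau(I)$. This range contains $\log_2\Theta+6\le\Theta$ powers of two, and each belongs to $\{\delta_0,\delta_1,\ldots\}$ with probability at most $1/L$. So $I$ is critical at no more than one level, and
$$\Pr[I\text{ is critical at some level}]\le1/\Theta. \tag{3}$$

#### Choosing the Cells

We first decide which tiles to switch, given a table and the portal tree of level $j$. Two distinct tiles are *neighbors* if their representatives are within distance $14\delta_j$. A tile $Q$ is

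- *bad* if its first radius cuts more than $T$ transient items;
- *crowded* if more than $T$ transient items are cut by first radii of its neighbors;
- *unsafe* if $v_Q$ is not safe.

A tile with none of these properties is *quiet*. We switch exactly the tiles that are bad but neither crowded nor unsafe. Two consequences are immediate:

- **(S1)** No two switched tiles are neighbors.
- **(S2)** If some quiet tiles are pairwise neighbors, their radii in use cut at most $2T$ transient items in total.

A transient item *fails* if it is cut by the radius in use of a tile that is not quiet.

▷ **Claim 8.** *Fix the offset. For a random table and a random portal tree of level $j$, a transient item $I$ fails with probability at most $6m\kappa\zeta\,w(I)/\delta_j$.*

**Proof.** Fix a tile $Q$. An item cut by $Q$ or a ne'ighbor of $Q$ meets $B(v_Q,16\delta_j)$. By Observation 7, the transient items meeting this ball weigh less than $128\delta_j$. By Observation 5, in expectation at most $256m\kappa=\zeta T$ of them are cut by first radii. Hence $Q$ is bad with probability at most $\zeta$, and crowded with probability at most $\zeta$. It is unsafe with probability at most $\zeta$.

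If $I$ fails because of $Q$, then either the first radius of $Q$ cuts $I$ and $Q$ is crowded or unsafe, or the second radius cuts $I$ and $Q$ is bad. In each case the two events are independent. The total probability is therefore at most $3\zeta\cdot2\kappa w(I)/\delta_j$. Only $m$ tiles can cut $I$. ◁

We now define nested partitions of $P$ into *cells*. At levels $H$ and above, the only cell is $P$. For a cell $X$ of level $j+1\le H$, we select a table of level $j$, switch tiles as above, and partition $X$ according to the capturing tile. The nonempty parts are cells of level $j$, and have diameter at most $\delta_j$.

An item $I$ is *recorded at $X$* if $V(I)\cap X$ meets at least two of these parts, and $I$ is either persistent at level $j$, or transient at level $j$ and does not fail for the selected table.

For a cell $Y$ of level $j$, let $\mathcal L(Y)$ be the set of items that meet $Y$, have base level below $j$, and were recorded at a proper ancestor of $Y$. In particular, the top cell has $\mathcal L=\emptyset$.

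For $X$, we select the first table that satisfies two conditions.

- **(T1)** At most $T$ persistent items meeting $X$ are cut by any radius of the table, first or second.
- **(T2)** For all $I\in\mathcal L(X)$, all tiles $Q$, and both radii $\rho$ of $Q$, we have $|f_Q(v_I)-\rho|>\delta_j/\Gamma^g$.

Neither condition involves the portal tree of level $j$.

▶ **Lemma 9.** *Every cell $Y$ has $|\mathcal L(Y)|\le\Lambda$. Given the offset and the choices at higher levels, a random table satisfies (T1) and (T2) for a given cell with probability at least $1/2$.*

**Proof.** We prove both statements from the top level down. Let $Y$ have level $j$, and say that an item is recorded *in round $i$* if it is recorded at the ancestor of $Y$ of level $i+1$.

A single round $i$ contributes at most $T$ persistent items to $\mathcal L(Y)$, by (T1). Each transient item that it contributes is cut by a quiet tile whose representative is within $2\delta_i$ of $Y$. These tiles are pairwise neighbors, so (S2) bounds the number of such items by $2T$.

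At most one round $i\ge j+g+1$ contributes. Suppose instead that $I,J\in\mathcal L(Y)$ are recorded in rounds $i'>i\ge j+g+1$, respectively. Let $X$ be the ancestor of level $i+1$, so that $I\in\mathcal L(X)$. Some radius $\rho$ of a tile $Q$ in the table of $X$ cuts $J$. Both items meet $Y$, so by (2) all of $V(J)$ is within $2\delta_j$ of $v_I$. Since $f_Q$ is 1-Lipschitz,
$$|f_Q(v_I)-\rho|\le2\delta_j\le\delta_i/\Gamma^g,$$
which contradicts (T2). Hence at most $g+2$ rounds contribute, and $|\mathcal L(Y)|\le3T(g+2)=\Lambda$.

Now let $X$ have level $j+1$. By Observation 7, the persistent items meeting $X$ weigh less than $128\Gamma\delta_j$. A random table cuts at most $512m\kappa\Gamma\le T/4$ of them in expectation. So (T1) is violated with probability at most $1/4$.

Since $\delta_j/\Gamma^g<\sigma_j/2$, only the $m$ tiles containing $v_I$ can violate (T2) for $I$. Each of their radii does so with probability at most $4\kappa/\Gamma^g$. So (T2) is violated with probability at most $8m\kappa\Lambda/\Gamma^g\le1/4$. ◀

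For an item $I$ and a level $j>\ell(I)$, let $n_j(I)$ be the number of cells of level $j$ that meet $V(I)$. Among the cells of level $j+1$ that meet $V(I)$, let $M_j(I)$ count those whose table has some radius cutting $I$. Let $F_j(I)$ count those for whose table $I$ fails. For $j\ge H$, we have $n_j(I)=1$ and set $M_j(I)=F_j(I)=0$.

▶ **Lemma 10.** *Fix the offset, let $j>\ell(I)$, and put $x=\beta w(I)/\delta_j$. Then $x\le\epsilon$, and*
$$\mathbb E[n_j(I)-1]\le x,\qquad \mathbb E[mM_j(I)]\le x,\qquad \mathbb E[mF_j(I)]\le\zeta x.$$

**Proof.** The bound $x\le\epsilon$ follows from (2). By Lemma 9, selecting the first suitable table at most doubles the probability of any event. Conditioned on the higher levels, Observation 5 and Claim 8 thus give
$$\mathbb E[M_j]\le n_{j+1}\frac{8m\kappa\, w(I)}{\delta_j},\qquad \mathbb E[F_j]\le n_{j+1}\frac{12m\kappa\zeta\, w(I)}{\delta_j}.$$
Observation 5 also gives $n_j\le n_{j+1}+(m-1)M_j$. Therefore
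$$\mathbb E[n_j]\le\prod_{i\ge j}\Bigl(1+\frac{8m^2\kappa\, w(I)}{\delta_i}\Bigr)\le e^{x/2}\le1+x.$$
In particular $\mathbb E[n_{j+1}]\le2$, which gives the other two bounds. ◀

#### Modifying the Solution

Order $P$ so that every cell is an interval. We give each item a family of clusters, processing children before parents. An original item has just its own cluster.

Every cluster has a fixed *extent*. For an original cluster, this is the point set of its item. For any other cluster, it is the member set. A cluster is *split at level $j$* if its extent meets at least two cells of level $j$. It *crosses* a cell if its extent meets both the cell and its complement.

A group $J$ *destroys* those clusters of its children that are split at level $\ell(J)+1$. It lists all their members in our order, and divides the list into consecutive blocks having the same sizes as the destroyed clusters. These blocks are the clusters of $J$. Each is centered at one of its members.

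The clusters that are never destroyed are *final*. Their member sets partition $P$, and they have the same multiset of sizes as the original clusters. The extent of each cluster of $I$ lies in $V(I)$. Since the blocks are consecutive, every item $I$ satisfies the following.

- **(B1)** At most two clusters of $I$ cross any given cell.
- **(B2)** For $j>\ell(I)$, at most $n_j(I)-1$ clusters of $I$ are split at level $j$. At most $m$ of these have their extent inside any given cell of level $j+1$.

The center of a new cluster may coincide with that of a surviving original cluster. To repair this, choose independently a uniformly random member $\mu(C)$ of each original cluster $C$. Let $\mathcal D$ be the smallest family of surviving original clusters that contains every such cluster whose center is either

- a member of a destroyed original cluster, or
- equal to $\mu(C')$ for some $C'\in\mathcal D$.

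Move the center of each $C\in\mathcal D$ to $\mu(C)$.

▶ **Lemma 11.** *The final clusters now form a solution. Each original cluster belongs to $\mathcal D$ with probability at most $2\epsilon$.*

**Proof.** The final new clusters and the clusters of $\mathcal D$ are centered at their own members, so their centers are distinct. By the definition of $\mathcal D$, none of these points is the center of an unmoved cluster.

An original cluster is destroyed with probability at most $\epsilon$. This follows from Lemma 10, applied one level above the base level of its parent.

Fix $C_0$, and let $C_{i+1}$ be the original cluster that has the original center of $C_i$ as a member. Suppose $C_0\in\mathcal D$. Then, for some $u\ge1$, the clusters $C_0,\ldots,C_{u-1}$ are distinct, $C_u$ is destroyed, and $\mu(C_i)$ is the original center of $C_{i-1}$ for all $1\le i<u$.

Each such $C_i$ has the center of another cluster as a member. Since singletons are self-centered, it has at least two members. The choices $\mu$ are independent of the destruction, so the probability for a given $u$ is at most $\epsilon2^{-(u-1)}$. Summing over $u$ gives $2\epsilon$. ◀

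#### Deriving the Modified Solution

Let $C$ be a final cluster of an item $I$. Its *working level* $\lambda(C)$ is $\ell(I)$, except in the following case. Suppose the highest level at which $C$ is split is some $j>\ell(I)$, and let $X$ be the cell of level $j+1$ containing its extent. If $I$ is critical at level $j$, or fails for the table of $X$, we *promote* $C$ by setting $\lambda(C)=j$.

If $C$ has such a level $j$ but is not promoted, then
$$I\text{ is recorded at }X. \tag{4}$$
Indeed, $C$ was not destroyed, so any parent of $I$ has base level at least $j$. Since $I$ is not critical, it is persistent or transient, and it does not fail.

All working levels are below $H$. Original items have base level below $H$ because $\delta_H\ge\Theta\Delta$, and groups with base level at least $H$ have no clusters.

Let $j=\lambda(C)$, and let $c$ be the center of $C$. For a point $p$, write $Y_p$ for its cell of level $j$, and $p'$ for the representative of the tile that captured it. We give each member $p$ of $C$ a label as follows.

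1. If the extent of $C$ is not inside one cell of level $j+1$, all members get the *private label* $(c,r)$. Here $r$ is $\operatorname{rad}(C)+\delta_j$, rounded up to a multiple of $\delta_j$.
2. Otherwise, let $X$ be that cell. If $v_I$ is not safe at level $j$, all members get the *fallback label* $(z_X,\delta_{j+1})$, where $z_X$ is a fixed point of $X$.
3. Otherwise, $c'$ and $p'$ lie within $w(I)+\delta_j\le\Gamma\delta_j$ of the safe vertex $v_I$. Let $z$ be the portal given by (1) for $c'$ and $p'$. Then $p$ gets the *portal label* $(z,r)$, where $r$ is $\operatorname{far}(z,Y_p)$ rounded up to a multiple of $\delta_j$. By (1), $r\le5\Gamma\delta_j$.

The point $p$ will request its label in $Y_p$. The center will be opened in $Y_c$, with one offer for each member's label. All these requests are legal.

In case 1 the opening costs at most $\operatorname{rad}(C)+3\delta_j$, and in case 2 at most $2\delta_{j+1}$. In case 3,
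$$\operatorname{far}(z,Y_c)+r\le d(c',z)+d(z,p')+3\delta_j\le d(c,p)+2d(v_I,c)+11\delta_j.$$
So in every case the opening costs at most
$$\operatorname{rad}(C)+2d(v_I,c)+e_j(I),\qquad e_j(I)=11\delta_j+2\delta_{j+1}\cdot\mathbf 1[v_I\text{ is not safe at level }j]. \tag{5}$$
We always have $e_j(I)\le13\delta_{j+1}$. Its expectation over the portal tree of level $j$ is at most $13\delta_j$, because $\zeta\Gamma\le1$.

▶ **Lemma 12.** *With probability at least $3/4$, these requests and openings can be arranged into a derivation of $(P,q,0,0,\mathbf 0)$, where $q$ is the number of final clusters.*

**Proof.** Apply Start to every cell of level 0, reserving as many points as it has final centers. Then, for $j=0,\ldots,H-1$, do two things.

First, in each cell of level $j$, perform the requests and openings of the clusters of working level $j$. Second, within each cell $X$ of level $j+1$, merge its subcells bottom-up along the portal tree, adding the children of each node one at a time and skipping empty sets.

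Each set $Z$ that occurs, including each single subcell, consists of the points of some $X$ captured by the tiles of a side at some node $u$. We must check that few labels are nonzero, and that $Z\in\mathcal F$. Both checks use the following fact.

> **(P)** Suppose $v_Q$ is safe, $d(v_Q,v_{Q'})\le3\delta_j$, and exactly one of the tiles $Q,Q'$ is in the side. Then $v_Q$ is within $7\delta_j$ of a portal above $u$.

This is (1) with $v=x=v_Q$ and $y=v_{Q'}$. Note that tiles whose representatives are within $7\delta_j$ of the same portal are pairwise neighbors.

**The number of labels.** Once the operations of level $j$ have been performed, the request of a member and the corresponding offer cancel, unless $Z$ contains exactly one of the member and the center. So it suffices to count the labels of such separated pairs, in clusters of working level at most $j$. There are three cases.

*The cluster crosses $X$.* It uses a single private label. Its highest split level exceeds its working level, so it was not promoted. By (4), its item belongs to $\mathcal L(X)$. Lemma 9 and (B1) give at most $2\Lambda$ such labels.

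*Its extent lies in $X$ and its working level is $j$.* The label is the fallback label of $X$, or a portal label whose portal is above $u$. There are at most $1+t(5\Gamma+1)$ of these.

*Its extent lies in $X$ and its working level is below $j$.* Its highest split level is $j$, so it uses a single private label and was not promoted. By (4), its item $I$ is recorded at $X$. At most $T$ such items are persistent.

If $I$ is transient, it is cut by a quiet tile $Q$. The separated center and member are captured by one tile in the side and one tile outside it. Both tiles have representatives within $3\delta_j$ of $v_Q$. By (P), $v_Q$ is within $7\delta_j$ of a portal above $u$. By (S2), there are at most $2tT$ such transient items. With (B2), this case contributes at most $m(2t+1)T$ labels.

The total is at most $W$. While the operations of level $j$ are being performed in a single cell, they change only labels counted in the first two cases, with $u$ the parent of that cell's tile. So the bound holds at those times too.

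**Membership in $\mathcal F$.** Fix $p\in P$. By Lemma 9, each table tried for a cell containing $p$ is accepted with conditional probability at least $1/2$. By Hoeffding's inequality and $B\ge4H$, the indices of the selected tables sum to more than $B$ with probability at most
$$\Pr[\operatorname{Bin}(B,1/2)<H]\le e^{-B/8}\le(2n)^{-2}.$$
So with probability at least $3/4$, the sum is at most $B$ for every $p$. Assume this. It remains to show that few switched tiles need to be specified.

Suppose $j+1<H$, and let $Q_i$ be the tile that captures $X$ at level $i$. At levels $i>j+1$, only tiles whose cores meet $Q_{j+1}$ affect the points of $Q_{j+1}$. At level $j+1$, only tiles meeting $Q_{j+1}$ affect these points. Those tiles are pairwise neighbors, so at most one is switched, by (S1). Hence parts 3 and 4 of the specification can describe $X$ exactly. If $j+1=H$, then $X=P$.

At level $j$, consider the $m$ tiles containing a point of $X$. If all or none of them belong to the side, the point's membership in $Z$ does not depend on any radius. Thus we need only specify those switched tiles $Q$ that meet a tile $Q'$ with exactly one of $Q,Q'$ in the side. Switched tiles have safe representatives. By (P) and (S1), there are at most $t$ such tiles. Therefore $Z\in\mathcal F$. ◀

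▶ **Lemma 13.** *The sum of (5) over the final clusters is at most $\mathrm{OPT}+R$, where $R$ is a nonnegative random variable with $\mathbb E[R]=O(\epsilon\,\mathrm{OPT}+\Gamma n)$. The implied constant is absolute.*

**Proof.** The original radii sum to $\mathrm{OPT}$. We bound the rest of the sum by five nonnegative terms.

**Moved centers.** For an unmoved original cluster, $c=v_I$. For a moved one with original radius $r$, we have $\operatorname{rad}(C)+2d(v_I,c)\le4r$. By Lemma 11, the expected total increase is at most $6\epsilon\,\mathrm{OPT}$.

**Original clusters at their base level.** Each power of two is some $\delta_j$ with probability at most $1/L$. Summing over the powers of two below $\Theta w(I)$, and using $\delta_0\le\Gamma$, gives
$$\mathbb E[\delta_{\ell(I)}]\le\Gamma+2\Theta w(I)/L\le\Gamma+2\epsilon w(I).$$
Hence $\mathbb E[e_{\ell(I)}(I)]\le13\Gamma+26\epsilon w(I)$.

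**New clusters.** Fix the offset. Let $J$ be a group with base level $j<H$. Each of its clusters satisfies
$$\operatorname{rad}(C)+2d(v_J,c)\le3w(J)\le3\delta_{j+1}/\Theta.$$
We charge this amount plus $e_j(J)$ for each of them, whether or not it is promoted. By (B2), a child $I$ accounts for at most $n_{j+1}(I)-1$ of these clusters. This bound is independent of the portal tree of level $j$. By Lemma 10 and $\Gamma\ge\Theta$, the expected charge to $I$ is at most
$$\frac{\beta w(I)}{\delta_{j+1}}\Bigl(\frac{3\delta_{j+1}}{\Theta}+13\delta_j\Bigr)\le16\epsilon w(I).$$

**Promotions of critical items.** Fix an offset for which $I$ is critical at level $j$. By (B2), at most $mM_j(I)$ of its clusters are promoted to level $j$, and each adds $e_j(I)$. The variable $M_j(I)$ is independent of the portal tree of level $j$. By Lemma 10, the expected addition is at most $13\beta w(I)$. Averaging over the offset with (3) gives $13\epsilon w(I)$.

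**Promotions of failed items.** An item is transient at no more than one level $j$. At most $mF_j(I)$ of its clusters are promoted there, and each adds at most $13\delta_{j+1}$. By Lemma 10, the expected addition is at most $13\beta\zeta\Gamma w(I)=13\epsilon w(I)$.

There are at most $n$ original clusters. Summing over all items with Observation 7 proves the lemma. ◀

▶ **Theorem 14.** *Fix $h$ and $\epsilon>0$. There is a randomized polynomial-time algorithm for uniform capacitated sum of radii in shortest-path metrics of $K_h$-minor-free graphs that, with probability at least $1-1/n$, returns a solution of cost at most $(1+\epsilon)\,\mathrm{OPT}$. Every solution it returns has at most $k$ distinct centers in $P$ and respects the capacity exactly. The same holds when all cluster sizes must belong to a given set $\mathcal S$.*

**Proof.** Combine Lemmas 6, 12 and 13 with Markov's inequality, and undo the scaling. With probability at least $1/2$, Algorithm 2 returns a solution of cost at most
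$$(1+O(\epsilon))\,\mathrm{OPT}+O\bigl(\epsilon\operatorname{diam}(P)/n^2\bigr). \tag{6}$$
The argument remains valid when $n$ is merely an upper bound on the number of points. So we may apply (6) to subsets of $P$, keeping the same $n$.

Guess the largest radius $r^*$ of an optimal solution among the $O(n^2)$ distances in $P$. Join two points if their distance is at most $r^*$, and take the connected components. Each optimal cluster, including its center, lies within one component. Each component has diameter at most $nr^*$.

For every component of positive diameter and every budget $k'\le\min\{k,n\}$, run Algorithm 2 independently $O(\log n)$ times and keep the best solution. With probability at least $1-1/n$, the bound (6) then holds for every such pair that is feasible. For a component of diameter zero, we only need to write its size as a sum of at most $k'$ numbers from $\mathcal S$, which a simple dynamic program does.

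A final knapsack computation distributes the budget $k$ among the components at minimum total cost. There are at most $n$ components, so the additive errors sum to $O(\epsilon r^*)$, which is $O(\epsilon\,\mathrm{OPT})$. We return the best solution over all guesses. Running the algorithm with $\epsilon$ reduced by an absolute constant factor completes the proof. ◀

## 4 Conclusion

Uniform capacitated sum of radii has a randomized PTAS in every proper minor-closed family of weighted graphs. The exponent of our running time is a very large function of $h$ and $\epsilon$, and we do not know whether it can be made independent of $\epsilon$.

Our repacking moves a cluster to a new center while keeping its size, which need not be possible with non-uniform capacities. We leave the existence of a PTAS in that setting open. The question of a polynomial-time constant approximation in general metrics also remains unanswered by this work.
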